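# EPI-CONSISTENCY FROM ONE CHAIN OF INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** King and Wets proved that the sample averages of a convex normal integrand on $\mathbb R^n$ epi-converge almost surely to their expectation, provided that at some point the integrand has a finite mean and an integrable subgradient. We derive this theorem from one chain of inequalities. The infimum of the sample average over a ball is asymptotically trapped between the mean of the infimum and the infimum of the mean, and these bounds meet as the ball shrinks. The tools are the scalar strong law and monotone convergence. Under the same hypotheses on the integrand, the chain also gives Mosco convergence in any Banach space with separable dual, without the reflexivity and interior-point assumptions made by King and Wets.

**Keywords:** epi-convergence, sample averages, law of large numbers, Mosco convergence, recourse

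## 1. Introduction.

Consider the problem

$$\text{minimize } Ef(x):=\int f(\xi,x)\,P(d\xi)\ \text{ over } x\in\mathbb R^n, \tag{1.1}$$

and its sampled version

$$\text{minimize } E^\nu f(x):=\frac1\nu\sum_{i=1}^\nu f(\xi_i,x)\ \text{ over } x\in\mathbb R^n, \tag{1.2}$$

where $\xi_1,\xi_2,\dots$ are independent with law $P$, and $f$ may take infinite values. One wants $E^\nu f$ to epi-converge to $Ef$ almost surely, for then every cluster point of solutions to (1.2) solves (1.1). King and Wets [**8**, Theorem 2.3] established this for convex normal integrands having, at one point, a finite mean and an integrable subgradient. Their proof passes to conjugates, applies the strong law for random closed sets [**1**], identifies the limit by duality for integral functionals, and returns through the continuity of the Fenchel transform.

The proof given here is the following observation. On a ball $B$, the optimal value of (1.2) lies asymptotically between

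$$E\big[\inf_B f\big]\qquad\text{and}\qquad \inf_B Ef .$$

These are the wait-and-see and here-and-now values of the problem restricted to $B$; cf. Madansky [**10**]. As $B$ shrinks to a point $x$, the first increases to $Ef(x)$, while the second never exceeds $Ef(x)$. This squeeze determines the upper and lower epi-limits at the same time.

Direct proofs, valid also without convexity, have been known since Attouch and Wets [**3**]. The shortest that we know are of two kinds.

The first is that of Artstein and Wets [**2**]; see also Korf and Wets [**9**] and the compact version in Royset and Wets [**11**, Proposition 7.1]. It bounds the lower epi-limit by infima over balls and monotone convergence, a device going back to Wald [**12**]. The upper epi-limit gets a separate argument: one shows by Fatou's lemma that $\operatorname{epi}Ef$ is closed, applies the strong law on a countable dense subset of it, and passes to the closure.

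The second is that of Hess [**7**] and Choirat, Hess and Seri [**5**], who estimate the Lipschitz regularizations of $E^\nu f$ from both sides. This needs the approximation properties of the regularization, an equi-Lipschitz extension from a dense set, and formulas expressing epi-limits through regularizations.

We borrow the lower bound from the first proof and the two-sided estimate from the second. Combined, they need no regularization and no separate treatment of the upper epi-limit, and the lower semicontinuity of $Ef$ becomes a consequence instead of a step. The gain over these proofs is thus in the steps removed; the probabilistic ingredients are theirs.

The chain holds on any open set where $f$ has an integrable lower bound, and this also settles the infinite-dimensional case. Cutting balls by half-spaces proves the Mosco version [**8**, Theorem 2.4] for Banach spaces with separable dual, with no interior-point condition, reflexivity, or vector-valued strong law. (For other laws in the Mosco sense, see [**3**].) In the last section we recover the application of [**8**] to linear programs with fixed recourse.

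## 2. Epi-consistency by Local Infima.

Throughout, $X$ is a separable Banach space, for instance $\mathbb R^n$. The probability space $(\Xi,\mathcal A,P)$ and the space carrying the sample are complete. We delete $P$-null sets from $\Xi$ when convenient, since the sample avoids them almost surely.

The *epigraph* of $g:X\to\overline{\mathbb R}$ is $\operatorname{epi}g=\{(x,\alpha)\in X\times\mathbb R \mid g(x)\le\alpha\}$. The function $g$ is *lower semicontinuous* (lsc) if this set is closed, and *proper* if it is somewhere finite and nowhere $-\infty$. We call $f:\Xi\times X\to\overline{\mathbb R}$ a *normal integrand*, or *random lsc function*, if each $f(\xi,\cdot)$ is lsc and

$$\{\xi \mid \operatorname{epi}f(\xi,\cdot)\cap C\ne\emptyset\}\in\mathcal A$$

for every closed $C\subset X\times\mathbb R$. The same then holds for open $C$, which are countable unions of closed sets. Taking $C=\{(x,\alpha)\}$ and $C=B\times(-\infty,\alpha)$ shows that $f(\cdot,x)$ and

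$$m_B(\xi):=\inf_{x\in B}f(\xi,x)$$

are measurable for every point $x$ and every open $B\subset X$. The integrand is *convex* if almost every $f(\xi,\cdot)$ is.

For functions that are lsc in $x$, normality is equivalent to joint measurability [**4**, Theorem III.30]. So the $E^\nu f$ are random lsc functions when $f$ is normal and nowhere $-\infty$. This fact serves only to justify the terminology.

A point belongs to $\liminf A_\nu$ if each of its neighborhoods meets all but finitely many of the sets $A_\nu$, and to $\limsup A_\nu$ if each meets infinitely many. Both limits are closed sets. Functions $g^\nu$ *epi-converge* to $g$ if both limits of $\operatorname{epi}g^\nu$ equal $\operatorname{epi}g$.

**Definition.** Random lsc functions $g^\nu$ are *epi-consistent with limit* $g$ if they epi-converge to $g$ almost surely.

The first proposition restates the set limits in the form familiar from $\Gamma$-convergence [**6**, Chapter 4].

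**Proposition 2.1.** *Let $B_1\supset B_2\supset\cdots$ be open balls that contain $x$ and whose radii tend to $0$. Then*

$$(x,\alpha)\in\liminf_\nu\operatorname{epi}g^\nu\iff\sup_k\,\limsup_\nu\,\inf_{B_k}g^\nu\le\alpha,$$

$$(x,\alpha)\in\limsup_\nu\operatorname{epi}g^\nu\iff\sup_k\,\liminf_\nu\,\inf_{B_k}g^\nu\le\alpha .$$

**Proof.** The sets $B_k\times(\alpha-\varepsilon,\alpha+\varepsilon)$ form a neighborhood base at $(x,\alpha)$. Such a set meets $\operatorname{epi}g^\nu$ exactly when $\inf_{B_k}g^\nu<\alpha+\varepsilon$. $\square$

We use the scalar strong law in this form: if $\varphi:\Xi\to(-\infty,+\infty]$ is measurable and has an integrable lower bound, then $E^\nu\varphi\to E\varphi$ almost surely. (When $E\varphi=+\infty$, apply the usual law to $\min\{\varphi,k\}$ and let $k\to\infty$.)

**Lemma 2.2.** *Let $f$ be a normal integrand, and $B$ a nonempty open set such that $m_B$ has an integrable lower bound. Then, almost surely,*

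$$Em_B\ \le\ \liminf_\nu\,\inf_B E^\nu f\ \le\ \limsup_\nu\,\inf_B E^\nu f\ \le\ \inf_B Ef. \tag{2.1}$$

**Proof.** Choose $y_j\in B$ with $Ef(y_j)\to\inf_B Ef$. For all $\nu$ and $j$,

$$E^\nu m_B\le\inf_B E^\nu f\le E^\nu f(y_j).$$

Let $\nu\to\infty$, applying the strong law to $m_B$ and to each $f(\cdot,y_j)$. Then let $j\to\infty$. $\square$

The main theorem of King and Wets is the case $X=\mathbb R^n$, under hypothesis (a), of the next result.

**Theorem 2.3.** *Let $f:\Xi\times X\to\overline{\mathbb R}$ be a convex normal integrand, with $Ef(\bar x)$ finite for some $\bar x$. Assume one of the following:*

*(a) there is a measurable selection $\bar u(\xi)\in\partial f(\xi,\bar x)$ whose norm is integrable;*

*(b) there is an integrable $\gamma\ge0$ such that, for almost every $\xi$, $f(\xi,x)\ge-\gamma(\xi)(1+\|x\|)$ for all $x$.*

*Then $Ef$ is proper, convex and lsc, and $\{E^\nu f\}$ is epi-consistent with limit $Ef$.*

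**Proof.** By the subgradient inequality, (a) implies (b) with $\gamma=|f(\cdot,\bar x)|+(1+\|\bar x\|)\|\bar u\|$. So $Ef$ is well defined, proper and convex, and Lemma 2.2 applies to every open ball. Fix a sample for which (2.1) holds for all open balls with rational radius and center in a given countable dense set. Almost every sample qualifies.

Given any $x$, take such balls $B_1\supset B_2\supset\cdots$ containing $x$, with radii tending to $0$. Since $f(\xi,\cdot)$ is lsc, $m_{B_k}(\xi)\uparrow f(\xi,x)$, and monotone convergence gives $Em_{B_k}\uparrow Ef(x)$. Also $\inf_{B_k}Ef\le Ef(x)$. Taking the supremum over $k$ in (2.1), we get

$$Ef(x)\le\sup_k\,\liminf_\nu\,\inf_{B_k}E^\nu f\le\sup_k\,\limsup_\nu\,\inf_{B_k}E^\nu f\le Ef(x).$$

By Proposition 2.1, both limits of $\operatorname{epi}E^\nu f$ equal $\operatorname{epi}Ef$. In particular, $\operatorname{epi}Ef$ is closed. $\square$

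In infinite dimensions one also wants to control weak cluster points. Functions $g^\nu$ *Mosco-epi-converge* to $g$ if $\operatorname{epi}g\subset\liminf\operatorname{epi}g^\nu$ and, in addition, $\operatorname{epi}g$ contains every weak limit of points $(x_\nu,\alpha_\nu)\in\operatorname{epi}g^\nu$ taken along a subsequence. To obtain this it suffices to apply Lemma 2.2 to more sets.

**Theorem 2.4.** *Let $X$ be a Banach space with separable dual $X^*$, and let $f$ satisfy the hypotheses of Theorem 2.3. Then, almost surely, the $E^\nu f$ are proper convex lsc functions and Mosco-epi-converge to $Ef$.*

**Proof.** Almost surely each $f(\xi_i,\cdot)$ is convex, lsc, finite at $\bar x$ and nowhere $-\infty$, so the same is true of $E^\nu f$. The space $X$ is separable because $X^*$ is. Theorem 2.3 therefore applies, and only the assertion about weak limits remains.

Let $V$ be a countable dense subset of $X^*$, and let $\mathcal H$ consist of the sets $\{y\mid\langle v,y\rangle<t\}$ with $v\in V$ and $t$ rational. Fix a sample for which (2.1) holds for each of the countably many nonempty sets

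$$C_k=\{y\mid\|y\|<r\}\cap H_1\cap\dots\cap H_k,\qquad r,k\in\mathbb N,\quad H_i\in\mathcal H .$$

Suppose that $(x_\nu,\alpha_\nu)\in\operatorname{epi}E^\nu f$ converges weakly to $(x,\alpha)$ along a subsequence. Weakly convergent sequences are bounded, so we can take $r$ larger than $\|x\|$ and all these $\|x_\nu\|$. Let $H_1,H_2,\dots$ enumerate the members of $\mathcal H$ that contain $x$. Each resulting $C_k$ contains $x$ and a tail of the subsequence, so (2.1) gives $Em_{C_k}\le\alpha$.

Any sequence $y_k\in C_k$ satisfies $\limsup_k\langle v,y_k\rangle\le\langle v,x\rangle$ for $v\in V$. Since the sequence is bounded, this extends to all $v\in X^*$, and so $y_k\to x$ weakly. Being convex and lsc, $f(\xi,\cdot)$ is weakly lsc. Hence $m_{C_k}(\xi)\uparrow f(\xi,x)$, and monotone convergence yields $Ef(x)\le\alpha$. $\square$

**Remark.** The sample enters only through the scalar strong law, so both theorems hold as well for stationary ergodic sequences with marginal law $P$. Under hypothesis (b), the proof of Theorem 2.3 uses the convexity of $f$ only to conclude that $Ef$ is convex.

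## 3. Application to Linear Programs with Fixed Recourse.

Hypothesis (b) can be checked without constructing subgradients. We illustrate this with the two-stage linear program treated in [**8**, Theorem 3.1]. Let $W$ be a fixed matrix, let $\xi=(q,T,h)$ be random, and put

$$Q(\xi,x)=\inf\{q'y\mid Wy=Tx-h,\ y\ge0\}. \tag{3.1}$$

With $K=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\}$, define $f(\xi,x)=c'x+Q(\xi,x)$ for $x\in K$, and $f(\xi,x)=+\infty$ otherwise.

**Theorem 3.1.** *Suppose that all products $q_ih_j$ and $q_iT_{jk}$ are integrable, and that $EQ(\bar x)$ is finite for some $\bar x\in K$. Then $\{E^\nu f\}$ is epi-consistent with limit $Ef$.*

**Proof.** Since $Q(\xi,\bar x)$ is almost surely finite, linear programming duality lets us take for $\Xi$ the closed set of those $\xi$ for which $W'\pi\le q$ has a solution. For such $\xi$ and any $x$, the program (3.1) is either infeasible or has an optimal basic solution.

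For each linearly independent set $J$ of columns of $W$, including the empty set, fix a matrix $L_J$ such that $L_Jz$ is the solution of $Wy=z$ supported on $J$ whenever one exists. With $z=Tx-h$ and $\min\emptyset=+\infty$, we have

$$Q(\xi,x)=\min_J\{q'L_Jz\mid WL_Jz=z,\ L_Jz\ge0\}. \tag{3.2}$$

This is a minimum of finitely many continuous functions restricted to closed sets. So $f$ is jointly lsc, and therefore normal. It is convex in $x$ by (3.1), and $Ef(\bar x)$ is finite. If $M$ bounds the absolute values of the entries of all the $L_J$, then (3.2) gives hypothesis (b) with

$$\gamma=\|c\|+M\sum_{i,j}|q_ih_j|+M\sum_{i,j,k}|q_iT_{jk}| .$$

Theorem 2.3 now applies. $\square$
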